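# Variance Inflation Sets the Exponent of Parent-Score Pruning in Gaussian Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal discovery algorithm CaPS deletes edges with a small parent score, the mean squared derivative of a mechanism divided by its noise variance. This paper asks how much such a deletion can lose, measured by the relative increase in the child's residual variance. We consider Gaussian additive noise models with continuously differentiable mechanisms. The deleted parents are scaled to unit sub-Gaussian variance, and a nonlinear version of their variance inflation factor is at most $K>1$. In any graph, deleting one edge of score $\delta$ loses $O_K(\delta^{1/K})$. A three-node example attains this bound up to a logarithmic factor. The squared $L^a$ norm of the derivative bounds the loss up to a constant throughout this class if and only if $a\ge 2K$. Deleting $r$ edges together can be much worse. For every $\gamma<(K-1)/2$, we construct uniformly Lipschitz, equal-variance models in which their total score is at most $e^{-\gamma r}$ while the loss stays bounded away from zero. No rate above $(K-1+\log K)/2$ is possible, and $(K-1)/2$ is optimal when the deleted parents have no other child.

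## 1 Introduction

Ordering-based causal discovery first sorts the variables and then decides which predecessors of each variable are its parents [2, 3]. A correct ordering is of limited use if the second stage discards parents that matter.

CaPS, by Xu, Li, Liu and Gui [1], uses one quantity for both stages in models that mix linear and nonlinear relations. This is the *parent score*, which its authors interpret as the strength of an average causal effect. Sums of parent scores enter the leaf criterion, and individual scores decide which edges are pruned in advance. The authors also suggest using the score as a general measure of causal strength. They do not bound the damage done by deleting an edge whose score is small but positive.

For a linear relation, the damage is at most proportional to the score. A nonlinear relation can behave differently. Given its co-parents, a parent may have two likely values separated by an unlikely interval. A mechanism that changes only on that interval separates the two values, yet its derivative is almost never seen.

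This paper determines the size of that effect. The relevant parameter $K$ is the sub-Gaussian variance of the parent times the supremum of the quantity averaged in the CaPS leaf criterion. In a linear model it equals the classical variance inflation factor, which multiplies the variance of a regression coefficient. In nonlinear pruning it becomes an *exponent*, as Table 1 shows.

**Table 1.** How small the total score of edges with pruning loss at least $\varepsilon$ can be, under Assumption 1 with unit sub-Gaussian variance. In the last two rows, $\gamma<(K-1)/2$ is arbitrary and $\varepsilon$ is a small constant depending on $K$ and $\gamma$.

| Deleted edges | Score is always at least | Example with score at most |
|---|---|---|
| One edge, $\varepsilon\to0$ | $c\,\varepsilon^K$ | $C\varepsilon^K\log^{3K/2}(1/\varepsilon)$ |
| $r\to\infty$ edges into one node | $e^{-(K-1+\log K)r/2-o(r)}$ | $e^{-\gamma r}$ |
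| The same, parents with no other child | $e^{-(K-1)r/2-o(r)}$ | $e^{-\gamma r}$ |

**Contributions.** All results concern Gaussian additive noise models with variance inflation at most $K$. 1) We prove a dimension-free bound on the loss from deleting one edge and show that its exponent is optimal for every $K>1$. 2) We construct models in which many parents have exponentially small total score, although the child's conditional mean vanishes without them. We determine the best possible exponential rate within a factor of two, and exactly for parents with no other child. 3) We show that estimating the score of an edge with loss at least $\varepsilon$ within a constant factor takes $\varepsilon^{-K+o(1)}$ samples in the worst case when the true derivatives at the samples are supplied, and no fewer without them.

## 2 Related Work

**Derivatives as edge strengths.** CAM [2] prunes by significance tests in an additive regression, and SCORE [3] adopts that step. Besides CaPS, several methods rank edges by a moment of a derivative. DAS [4] and GraN-DAG [5] use mean absolute derivatives, and DAGMA-DCE [6] uses a root mean square. Kang et al. [7] select parents through a gap in local Fisher information and assume a lower bound on that gap. They also give non-Gaussian models on which the CaPS leaf rule fails. Our examples have Gaussian noise of equal variance, where that rule is correct.

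**Derivative bounds on conditional variance.** For independent inputs, Poincaré inequalities bound total Sobol' indices by mean squared derivatives [8, 9]. There are extensions to Gaussian inputs [10] and, with weights, to Liouville distributions [11]. Baptista et al. [12] bound conditional mutual information by a Hessian score, assuming uniform logarithmic Sobolev inequalities for the conditional laws. Our examples show that even a uniform conditional Poincaré inequality can fail in smooth Lipschitz additive noise models.

The closest work is by Teixeira Parente, Wallin and Wohlmuth [13]. They observe that conditional Poincaré constants can be unbounded, and they use Hölder's inequality to obtain a fractional power of the mean squared gradient. Their bound requires moments of those constants, which they study for log-concave laws. The idea of accepting a fractional power is theirs. We treat multimodal conditional laws, derive the power from the structural equations, and prove that it is optimal. To our knowledge, neither this exponent nor the exponential rates in Table 1 were known.

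**Proof techniques.** Low-probability bottlenecks are a known obstacle for score matching [14]. Our single-edge proof combines a Gaussian shift with Hölder's inequality, in the spirit of Wang's Harnack inequality [15]. The many-edge proof uses the rotation path of Maurey and Pisier [16]. The many-edge example uses the sign ambiguity of a rank-one spiked matrix [17].

## 3 Preliminaries

### 3.1 Structural Equation Model

A *model* consists of a directed acyclic graph on $d$ nodes and equations
$$X_k=f_k(X_{pa(k)})+\sigma_k\xi_k,\qquad \xi\sim\mathcal N(0,I_d),\quad \sigma_k>0 .$$
Each $f_k$ is continuously differentiable and has finite variance. It need not be additive across parents, and faithfulness is not assumed. With standardized residuals $F_k(x)=(x_k-f_k(x))/\sigma_k$, the joint density is
$$p(x)=\prod_k\sigma_k^{-1}\phi(F_k(x)),$$
where $\phi$ is the standard normal density. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

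### 3.2 Parent Score and Pruning Loss

**Parent score.** For $j\in pa(i)$ and $a>0$, put
$$\mathcal P^{(a)}_{i,j}=\sigma_i^{-2}\big(\mathbb E|\partial_jf_i|^a\big)^{2/a}.$$
The parent score of [1] is $\mathcal P_{i,j}=\mathcal P^{(2)}_{i,j}$. For $R\subseteq pa(i)$, let $\mathcal P_{i,R}=\sum_{j\in R}\mathcal P_{i,j}$. *Pre-pruning* with parameter $\lambda\ge1$ deletes $j\to i$ when $\mathcal P_{i,j}<\max_k\mathcal P_{i,k}/\lambda$.

CaPS computes row $i$ by comparing expected Hessians before and after dropping $X_i$. In our examples $i$ is a leaf, so the population version of that computation returns exactly $\mathcal P_{i,j}$.

**Pruning loss.** Deleting the edges from $R$ to $i$ and refitting increases the residual variance of $X_i$ by the fraction
$$\mathcal L_{i,R}=\sigma_i^{-2}\,\mathbb E\operatorname{Var}\big(f_i\mid X_{pa(i)\setminus R}\big).$$
We write $\mathcal L_{i,j}$ when $R=\{j\}$. Optimizing node by node shows that $\frac12\log(1+\mathcal L_{i,R})$ is the infimum of the Kullback–Leibler divergence from $p$ to a model on the pruned graph.

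## 4 The Cost of Pruning with Parent Score

We first define the parameter $K$. We then treat one edge, many edges, and finite samples.

### 4.1 Variance Inflation

The *sub-Gaussian variance* $v_R$ is the least $v$ such that
$$\mathbb E\exp\langle\theta,X_R-\mathbb EX_R\rangle\le e^{v|\theta|^2/2}\quad\text{for all }\theta .$$
Let $D_RF$ be the Jacobian of $F$ with respect to $x_R$, and set
$$\Lambda_R=\sup_x\|D_RF(x)\|^2,\qquad K_R=v_R\Lambda_R .$$

**Assumption 1 (Bounded variance inflation).** The set $R$ of deleted parents satisfies $K_R\le K$, where $K>1$.

For a single node,
$$\Lambda_j=\sup_x\Big[\frac1{\sigma_j^2}+\sum_{k\in ch(j)}\frac{(\partial_jf_k(x))^2}{\sigma_k^2}\Big].$$
CaPS chooses a leaf by minimizing the expectation of this bracket. In a linear model with covariance $\Sigma$, we have $K_j=\Sigma_{jj}(\Sigma^{-1})_{jj}$, the usual variance inflation factor. By Gaussian concentration, $K_R$ is finite whenever all mechanisms are Lipschitz.

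The quantities $K_R$, $\mathcal L_{i,R}$ and $v_R\mathcal P_{i,R}$ are unchanged when $X_R$ is translated or multiplied by a scalar, and when $X_i$ is rescaled. If $x_R$ enters $f_i$ only through an additive term $\langle b,x_R\rangle$, then
$$\mathcal L_{i,R}\le\sigma_i^{-2}\operatorname{Var}\langle b,X_R\rangle\le v_R\mathcal P_{i,R}. \tag{1}$$
The question is how much of (1) survives for nonlinear relations. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $K$.

### 4.2 Deleting One Edge

**Theorem 1.** *In any model, if $j\in pa(i)$ and $R=\{j\}$ satisfies Assumption 1, then*
$$\mathcal L_{i,j}\le C\,v_j\mathcal P^{(2K)}_{i,j}\qquad\text{and}\qquad \mathcal L_{i,j}\le C\,(v_j\mathcal P_{i,j})^{1/K}. \tag{2}$$

*Proof outline (full proof in Appendix A.2).* Move $X_j$ to its mean while holding the other variables fixed, and integrate $\partial_jf_i$ along the way. Hölder's inequality transfers each term back to the data distribution. The transfer has a Gaussian cost governed by $\Lambda_j$, and the tail of $X_j$ gives a Gaussian gain governed by $v_j$. Their quadratic terms cancel at Hölder exponent $K$. ∎

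The constant does not depend on the size, degree or depth of the graph. Three nodes suffice to show that (2) is optimal.

**Theorem 2.** *Let $K>1$. For every sufficiently small $\delta>0$, there is a three-node model with unit noise variances, smooth $\sqrt{K-1}$-Lipschitz mechanisms, $v_1=1$ and $K_1=K$, such that $\partial_1f_3$ vanishes outside a closed set of probability at most $\delta$ and*
$$\mathcal L_{3,1}\ge c\,\delta^{1/K}\log^{-3/2}(1/\delta).$$
*With the weaker conclusion $\mathcal L_{3,1}\ge\delta^{1/K+o(1)}$, the derivatives of each positive order can also be bounded independently of $\delta$.*

The model is given in Section 5.1 and analyzed in Appendix A.3. It has $\mathcal P^{(a)}_{3,1}\le K\delta^{2/a}$. Hence the first inequality in (2) fails, whatever the constant, if $2K$ is replaced by any $a<2K$. Likewise, the exponent $1/K$ in the second cannot be increased. Since $\mathcal P^{(a)}$ is nondecreasing in $a$, the moments that bound the loss are exactly those of order $a\ge2K$. The first and second moments used in practice are never among them.

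### 4.3 Deleting Many Edges

Pre-pruning deletes all low-scoring edges at once. The guarantee then deteriorates exponentially with their number.

**Theorem 3.** *Let $R\subseteq pa(i)$ have $r$ elements and satisfy Assumption 1. Suppose $\mathcal L_{i,R}\ge\varepsilon$, where $0<\varepsilon\le1$, and put $\ell=\log(2r/\varepsilon)$. Then*
$$v_R\mathcal P_{i,R}\ge\exp\Big\{-\frac r2(K-1+\log K)-C\big(\sqrt{r\ell}+\ell\big)\Big\}.$$
*If no node of $R$ has a child other than $i$, the term $\log K$ can be omitted.*

*Proof outline (full proof in Appendix A.4).* Rotate $X_R$ into an independent Gaussian vector. Along this path, a log likelihood ratio splits into quadratic terms and a martingale in the causal order. Concentration bounds it by the displayed exponent, uniformly in the number of other nodes. ∎

**Theorem 4.** *Let $K>1$ and $0<\gamma<(K-1)/2$. There are $\varepsilon_0,L>0$, depending only on $K$ and $\gamma$, with the following property. For all large $r$ there are a model on $(r+1)^2$ nodes, a leaf $i$, and a set $R$ of $r$ parents of $i$ such that:*

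*(i) All noise variances are one, and the vector of mechanisms $(f_k)_k$ is smooth and $L$-Lipschitz.*

*(ii) The variables in $R$ are independent Gaussians with no child other than $i$, and $K_R\le K$.*

*(iii) $v_R\mathcal P_{i,R}\le e^{-\gamma r}$, whereas $\mathcal L_{i,R}=\operatorname{Var}f_i\ge\varepsilon_0$.*

The model is given in Section 5.2 and analyzed in Appendix A.5. Theorems 3 and 4 place the supremum of achievable rates $\gamma$ between $(K-1)/2$ and $(K-1+\log K)/2$. The ratio of these bounds is below two and tends to one as $K\to\infty$. For parents with no other child, the supremum is exactly $(K-1)/2$.

**Corollary 1.** *Suppose pre-pruning uses exact parent scores.*

*(i) For any fixed $\lambda$ and all small $\delta$, it deletes $1\to3$ in the model of Theorem 2, although $\mathcal L_{3,1}\ge\mathcal L_{3,2}$.*

*(ii) For all large $r$ and every $\lambda\le e^{\gamma r}/r^3$, it deletes every edge from $R$ to $i$ in the model of Theorem 4.*

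*In both cases, the child has conditional mean zero given its remaining parents.*

### 4.4 Sample Complexity

One could try to repair pre-pruning by lowering its threshold. The scores would then have to be resolved at the scale $\varepsilon^K$, which is statistically expensive.

**Corollary 2.** *Fix $K>1$, and consider $n$ independent observations.*

*(i) Suppose $K_j\le K$, $\mathcal L_{i,j}\ge\varepsilon$ and $n\ge C\varepsilon^{-K}$. With probability at least $0.99$, the sample mean of the true $(\partial_jf_i)^2/\sigma_i^2$ is within a factor of two of $\mathcal P_{i,j}$.*

*(ii) Fix $0<b<K$ and $A>1$. Let $\varepsilon$ be small enough and $n\le\varepsilon^{-b}$. No estimator is within a factor $A$ of $\mathcal P_{3,1}$ with probability at least $2/3$ on all three-node, unit-noise models with $K_1\le K$ and $\mathcal L_{3,1}\ge\varepsilon$. This holds even if the estimator receives the values and all derivatives of the mechanisms at the observations.*

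Both corollaries are proved in Appendix A.6.

## 5 Constructions

### 5.1 Three Nodes

Put $\beta=\sqrt{K-1}$. Fix a smooth odd function $\psi$ with $0\le\psi'\le2$ and $\psi=1$ on $[1,\infty)$. Let $\chi(z)=(1+\psi(z-1))/2$, which is zero for $z\le0$ and one for $z\ge2$. For a large level $t$ and a width $w\in\{1/t,1\}$, define
$$
\begin{aligned}
X_1&=\xi_1,\\
X_2&=\beta\sqrt{X_1^2+w^2}+\xi_2,\\
X_3&=\frac{\beta w}{4}\,\psi\Big(\frac{X_1}{w}\Big)\,\chi\Big(\frac{X_2-t}{w}\Big)+\xi_3 .
\end{aligned}\tag{3}
$$
The third mechanism reports the sign of $X_1$ when $X_2$ is large, and $X_2$ carries no information about that sign. Both noises can help make $X_2$ large, so this happens with probability roughly $e^{-t^2/(2K)}$. A nonzero $\partial_1f_3$ also requires $X_1\approx0$. Then $\xi_2$ must act alone, which has probability roughly $e^{-t^2/2}$.

### 5.2 Many Parents

In (3), the sign ambiguity matters only on a rare event. In high dimension it can be made typical.

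Given $K$ and $\gamma$, choose $s,\alpha>0$ and $\eta\in(0,1/20)$ such that
$$s^2(1-4\eta)^2>2\gamma,\qquad (1+s^2)(1+4\alpha^2)\le K,\qquad 4K\alpha^2\le1 .$$
This is possible because $2\gamma<K-1$. Put $B=4K/\eta$. Let $W,\xi_R\in\mathbb R^r$, $\Xi\in\mathbb R^{r\times r}$ and $\xi_i\in\mathbb R$ have independent standard normal entries. The coordinates of $W$ are the roots, and the other nodes are
$$X_R=sW+\xi_R,\qquad Z=\frac{B\,WW^\top}{\sqrt{1+|W|^2}}+\Xi,\qquad X_i=f(X_R,Z)+\xi_i. \tag{4}$$
The matrix $Z$ reveals $W$ approximately, but only up to sign. The mechanism $f$ will read the missing sign from $X_R$.

Set
$$M(z)=\frac{z+z^\top}{2B\sqrt r},\qquad D(z)=\min_{|b|=1}\|M(z)-bb^\top\| .$$
Where $D(z)<1/4$, the top eigenvalue of $M(z)$ is simple. Let $\mathbf u(z)$ be a corresponding unit eigenvector. Let $\operatorname{cl}$ denote clipping to $[-1,1]$, and let $\omega(a)=\min\{1,(2-a)_+\}$. Define
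$$f^0(x,z)=\omega\Big(\frac{D(z)}\eta\Big)\,\omega\Big(\frac{|x|}{B\sqrt r}\Big)\operatorname{cl}\big(\sqrt r\,\mathbf u_1(z)\big)\operatorname{cl}\big(\langle\mathbf u(z),x\rangle\big), \tag{5}$$
with $f^0=0$ where $D(z)\ge2\eta$. The product does not depend on the sign chosen for $\mathbf u$. Finally, let $f$ be $\alpha$ times the convolution of $f^0$ with a smooth radial probability density supported in the ball of radius $1/r$ in $(x,z)$-space.

## 6 Conclusion

In Gaussian additive noise models with variance inflation at most $K$, the parent score controls the loss from deleting one edge with the optimal exponent $1/K$. For many edges, a safe threshold must be exponentially small in their number. Both limits already occur with equal noise variances and smooth Lipschitz mechanisms.

Two questions remain, apart from the logarithmic factor in Theorem 2. (1) We do not know whether the term $\log K$ in Theorem 3 is needed when the deleted parents have other children. (2) The co-parents in (4) have a large, though fixed, Lipschitz constant. We do not know whether an exponential gap can occur when the whole vector of mechanisms has a small one.

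## Appendix A: Theoretical Analysis

### A.1 Standard Tools

We use the following facts, in which $u>0$.

- **(T1)** A centered vector $U\in\mathbb R^r$ with sub-Gaussian variance at most $v$ satisfies $|U|^2\le v(r+2\sqrt{ru}+2u)$ with probability at least $1-e^{-u}$ [18].
- **(T2)** If $U\sim\mathcal N(0,I_r)$, then $\big||U|^2-r\big|\le2\sqrt{ru}+2u$ with probability at least $1-2e^{-u}$ [19].
- **(T3)** An $r\times r$ matrix $\Xi$ of independent standard normals satisfies $\|\Xi\|\le2\sqrt r+\sqrt{2u}$ with probability at least $1-e^{-u}$ [20].
- **(T4)** For standard Gaussian $\xi$ and Lipschitz $g$, we have $\operatorname{Var}g(\xi)\le\mathbb E|\nabla g(\xi)|^2$ [21].
- **(T5)** The average of $n$ i.i.d. variables in $[0,K]$ with mean $\mu$ lies in $[\mu/2,2\mu]$ with probability at least $1-2e^{-n\mu/(8K)}$ (Chernoff's bound).

We also use $\phi(z)/(2z)\le\Pr(\mathcal N(0,1)\ge z)\le e^{-z^2/2}$ for $z\ge1$.

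### A.2 The Proof of Theorem 1

Translate and rescale so that $\mathbb EX_j=0$, $v_j=1$ and $\sigma_i=1$. Then $\Lambda_j\le K$, and in particular $\sigma_j^{-2}\le K$. Write $X=X_j$, let $Y$ collect all other variables, and write the density as $p(x,y)$. Let $q=K/(K-1)$, so that $(q-1)K=q$. Define
$$N(x,t)=\int p(x,y)^q\,p(t,y)^{1-q}\,dy .$$

**Lemma 1.** *For all real $t$ and $u$,*
$$N(t+u,t)^{1/q}\le\sqrt K\,e^{-t^2/(2q)-tu}.$$

*Proof.* Put $x=t+u$, $z=t+qu$ and $\tilde F(y)=qF(x,y)+(1-q)F(t,y)$. Then
$$
\begin{aligned}
q|F(x,y)|^2+(1-q)|F(t,y)|^2&=|\tilde F(y)|^2-q(q-1)|F(x,y)-F(t,y)|^2\\
&\ge|\tilde F(y)|^2-q^2u^2,
\end{aligned}
$$
because $|F(x,y)-F(t,y)|^2\le Ku^2$. Hence
$$N(x,t)\le e^{q^2u^2/2}\int\prod_k\sigma_k^{-1}\phi(\tilde F_k(y))\,dy .$$

The factors with $k\ne j$ form the density of a model on the nodes other than $j$, with mechanisms $qf_k(x,\cdot)+(1-q)f_k(t,\cdot)$. Only children of $j$ have changed mechanisms, so the ancestors of $j$ keep their joint law. The remaining factor is $\sigma_j^{-1}\phi((z-f_j(y))/\sigma_j)$. The integral is therefore $p_j(z)$, the marginal density of $X$ at $z$.

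Apply $-a^2/(2\sigma_j^2)\le-za+z^2\sigma_j^2/2$ with $a=z-f_j$. Since $\xi_j$ is independent of $f_j$, this gives
$$p_j(z)\le\sigma_j^{-1}e^{-z^2}\,\mathbb Ee^{zX}\le\sqrt K\,e^{-z^2/2}.$$
Thus $N(x,t)\le\sqrt K\exp(-t^2/2-qtu)$. Take $q$-th roots. ∎

Let $h=\partial_jf_i$ and $H(t)=\int|h(t,y)|^{2K}p(t,y)\,dy$, so that $\int H=\mathbb E|h|^{2K}$. Hölder's inequality gives
$$\int h(t,y)^2p(x,y)\,dy\le H(t)^{1/K}N(x,t)^{1/q}. \tag{6}$$
Since $f_i(0,Y)$ is a function of the other parents of $i$,
$$\mathcal L_{i,j}\le\mathbb E\big(f_i(X,Y)-f_i(0,Y)\big)^2 .$$
Let $I_+$ be the contribution of $\{X>0\}$ to this expectation. The contribution of $\{X<0\}$ obeys the same bound, by reflecting $X$.

Put $b=1/(4q)$. For $x>0$, Cauchy–Schwarz gives
$$\Big(\int_0^xh(t,y)\,dt\Big)^2\le\frac{x^b}{b}\int_0^xt^{1-b}h(t,y)^2\,dt .$$
By Tonelli's theorem, (6) and Lemma 1,
$$I_+\le\frac{\sqrt K}{b}\int_0^\infty H(t)^{1/K}\,t^{1-b}e^{-t^2/(2q)}\int_0^\infty(t+u)^be^{-tu}\,du\,dt .$$
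As $(t+u)^b\le t^b+u^b$ and $\Gamma(1+b)\le1$, the inner integral is at most $t^{b-1}+t^{-1-b}$. A second application of Hölder's inequality yields
$$I_+\le\frac{\sqrt K}{b}\big(\mathbb E|h|^{2K}\big)^{1/K}\Big(\int_0^\infty(1+t^{-2b})^qe^{-t^2/2}\,dt\Big)^{1/q}.$$
The last integral is finite because $2bq=1/2$. This proves the first inequality in (2). The second follows from $h^2\le K$, which gives $\mathbb E|h|^{2K}\le K^{K-1}\mathcal P_{i,j}$. ∎

### A.3 The Proof of Theorem 2

Consider model (3), with $t$ large in terms of $K$.

**Regularity.** We have $v_1=1$ and $(f_2')^2=\beta^2x_1^2/(x_1^2+w^2)$. Where $|x_1|\le w$, this is at most $\beta^2/2$, and $(\partial_1f_3)^2\le\beta^2/4$. Elsewhere $\partial_1f_3=0$. Hence $\Lambda_1=1+\beta^2=K$. Also $|\partial_2f_3|\le\beta/4$, so both mechanisms are $\beta$-Lipschitz. For $w=1$, the derivatives of each positive order are bounded independently of $t$.

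**Support of the derivative.** The function $\partial_1f_3$ vanishes outside $\{|x_1|\le w,\ x_2\ge t\}$. On this event $\xi_2\ge t-2\beta w$, so its probability is at most
$$\delta:=\exp(-t^2/2+2\beta wt). \tag{7}$$
For either choice of $w$, this takes every sufficiently small positive value as $t$ varies.

**Loss.** The law of $(X_1,X_2)$ is invariant under $X_1\mapsto-X_1$, and $f_3$ is odd in $x_1$. Thus $\mathbb E[f_3\mid X_2]=0$ and $\mathcal L_{3,1}=\mathbb Ef_3^2$.

The variables $U=(\beta\xi_1+\xi_2)/\sqrt K$ and $U'=(\xi_1-\beta\xi_2)/\sqrt K$ are independent standard normals. Suppose $U\ge(t+2w)/\sqrt K$ and $U'\ge0$. Then
$$X_2\ge\sqrt K\,U\ge t+2w,\qquad X_1=\frac{\beta U+U'}{\sqrt K}\ge\frac{\beta t}{K}\ge w,$$
so $f_3=\beta w/4$. Therefore
$$\mathcal L_{3,1}\ge\frac{\beta^2w^2}{32}\Pr\Big(U\ge\frac{t+2w}{\sqrt K}\Big)\ge\frac{c\,w^2}{t}\exp\Big(-\frac{t^2}{2K}-2wt\Big). \tag{8}$$
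For $w=1/t$, (7) and (8) give $\mathcal L_{3,1}\ge c\,t^{-3}\delta^{1/K}$ with $t^2\le C\log(1/\delta)$. For $w=1$, they give $\mathcal L_{3,1}\ge\delta^{1/K+o(1)}$. ∎

### A.4 The Proof of Theorem 3

Normalize so that $X=X_R$ is centered, $v_R=1$ and $\sigma_i=1$. Let $Y$ collect the other variables, and put $h=|\nabla_Rf_i|$. Then $h^2\le\Lambda_R\le K$ and $\mathbb Eh(X,Y)^2=\mathcal P_{i,R}$.

**Step 1: a path.** Let $G\sim\mathcal N(0,I_r/K)$ be independent of the model. In this subsection only, $c=\cos\theta$ and $s=\sin\theta$, with $\theta\in[0,\pi/2]$. Put
$$T=cX+sG,\qquad V=\frac{dT}{d\theta}=-sX+cG .$$
The average of $f_i(G,Y)$ over $G$ is a function of the remaining parents. Jensen's inequality and Cauchy–Schwarz give
$$\mathcal L_{i,R}\le\mathbb E\big(f_i(X,Y)-f_i(G,Y)\big)^2\le\frac\pi2\int_0^{\pi/2}\mathbb E\big[|V|^2h(T,Y)^2\big]\,d\theta. \tag{9}$$

**Step 2: a change of measure.** Fix $\theta$. Let $\tau=c^2+s^2/K\in[1/K,1]$, let $\phi_\tau$ be the density of $\mathcal N(0,\tau I_r)$, and define
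$$\rho=\frac{p(X,Y)\,\phi_\tau(T)}{p(T,Y)\,\phi_1(X)} .$$
Under the density $\phi_1(x)\phi_{1/K}(g)$, the vector $t=cx+sg$ has density $\phi_\tau$. Hence
$$\mathbb E\big[h(T,Y)^2/\rho\big]=\iiint h(t,y)^2\frac{p(t,y)}{\phi_\tau(t)}\,\phi_1(x)\phi_{1/K}(g)\,dx\,dg\,dy=\mathcal P_{i,R}. \tag{10}$$
With $\xi=F(X,Y)$ and $\Delta=F(T,Y)-F(X,Y)$,
$$\log\rho=\tfrac12|\Delta|^2+\langle\xi,\Delta\rangle+\tfrac12\big(|X|^2-|T|^2/\tau\big)-\tfrac r2\log\tau. \tag{11}$$

**Step 3: concentration.** List the nodes in a causal order. For $k\in R$, we have $T_k-X_k=-(1-c)(f_k+\sigma_k\xi_k)+sG_k$. Every mechanism depends only on earlier nodes, so for all $k$,
$$\Delta_k=-(1-c)\,\xi_k\mathbf 1\{k\in R\}+a_k,$$
where $a_k$ is a function of $G$ and the noises preceding $k$. Successive conditioning shows that $\mathbb E\exp(\mu\langle a,\xi\rangle-\mu^2|a|^2/2)=1$ for each fixed $\mu>0$.

Let $u\ge1$, $\kappa=\sqrt{ru}+u$ and $\mu=\sqrt{u/(r+u)}$. Use (T1), (T2), the Gaussian tail of $\langle X,G\rangle$ given $X$, and Markov's inequality. On an event $\mathcal E$ of probability at least $1-8e^{-u}$,
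$$|X|^2\le r+2\kappa,\qquad\big|K|G|^2-r\big|\le2\kappa,\qquad\big||\xi_R|^2-r\big|\le2\kappa,$$
$$|\langle X,G\rangle|\le|X|\sqrt{2u}\le3\kappa,\qquad\langle a,\xi\rangle\le\mu|a|^2/2+u/\mu .$$

We bound the terms of (11) on $\mathcal E$. First,
$$|\Delta|^2\le K|T-X|^2\le r\big[K(1-c)^2+s^2\big]+C\kappa .$$
It follows that $|a|^2\le(|\Delta|+|\xi_R|)^2\le C(r+u)$. Therefore $\langle a,\xi\rangle\le C\kappa$, and
$$\langle\xi,\Delta\rangle\le-(1-c)r+C\kappa .$$
Next,
$$|X|^2-\frac{|T|^2}{\tau}=\frac1\tau\Big[\frac{s^2}{K}\big(|X|^2-K|G|^2\big)-2cs\langle X,G\rangle\Big]\le C\kappa .$$
Since $K(1-c)^2+s^2-2(1-c)=(K-1)(1-c)^2\le K-1$, we obtain
$$\log\rho\le rQ+C\kappa\quad\text{on }\mathcal E,\qquad Q=\tfrac12(K-1+\log K). \tag{12}$$

**Step 4: conclusion.** We have $|V|^2\le|X|^2+|G|^2$. This is at most $C(r+u)$ on $\mathcal E$, and (T1) gives $\mathbb E|V|^4\le Cr^2$. On $\mathcal E$, use (10) and (12). Off $\mathcal E$, use $h^2\le K$ and Cauchy–Schwarz. The constants do not depend on $\theta$, so (9) becomes
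$$\mathcal L_{i,R}\le C(r+u)\,e^{rQ+C\kappa}\,\mathcal P_{i,R}+Cr\,e^{-u/2}.$$
Take $u$ to be a sufficiently large constant multiple of $\ell$. The last term is then at most $\varepsilon/2$. Rearranging, and noting that $\log(2C(r+u)/\varepsilon)=O_K(\ell)$, proves the first assertion.

**Parents with no other child.** Write $X=m+S\xi_R$, where $m=(f_j)_{j\in R}$ and $S=\operatorname{diag}(\sigma_j)_{j\in R}$. The normalization gives $1/K\le\sigma_j^2\le1$. Let $Y'$ be the other parents of $i$. Every directed path leaving a node of $R$ passes through $i$, so $(m,Y')$ is independent of $\xi_R$. Consequently
$$\mathbb Ee^{\langle y,S^{-1}m\rangle}=e^{-|y|^2/2}\,\mathbb Ee^{\langle S^{-1}y,X\rangle}\le e^{(K-1)|y|^2/2}\quad\text{for all }y. \tag{13}$$

Repeat Step 1 with $G\sim\mathcal N(0,S^2)$. Given $(m,Y')$, the laws of $T$ and $X$ are $\mathcal N(cm,S^2)$ and $\mathcal N(m,S^2)$. Let $\rho$ now be the ratio of the first density to the second, evaluated at $T$. Since $h$ depends on $Y$ only through $Y'$, we again have $\mathbb E[h(T,Y)^2/\rho]=\mathcal P_{i,R}$. Moreover,
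$$\log\rho=\tfrac12|b|^2-\langle b,\zeta\rangle,\qquad b=(1-c)S^{-1}m,$$
where $\zeta=S^{-1}(T-cm)$ is standard normal and independent of $b$.

By (13), (T1) and a Gaussian tail bound, the following hold with probability at least $1-4e^{-u}$:
$$|b|^2\le(K-1)(r+2\kappa),\qquad-\langle b,\zeta\rangle\le C\kappa,\qquad|X|^2,|G|^2\le r+2\kappa .$$
Thus (12) holds with $Q=(K-1)/2$, and Step 4 applies unchanged. ∎

### A.5 The Proof of Theorem 4

Consider model (4), with $r$ large in terms of the fixed parameters. It has $r^2+2r+1$ nodes.

**Regularity.** The maps $M$ and $D$ are $1/(B\sqrt r)$-Lipschitz. Where $D<1/4$, Weyl's inequality shows that the top eigenvalue $\lambda_1$ of $M$ is at least $1-D$, with a spectral gap of at least $1/2$. A local smooth choice of eigenvector satisfies $d\mathbf u=(\lambda_1I-M)^{+}(dM)\mathbf u$, where $+$ denotes the pseudoinverse. Hence
$$|d\mathbf u|\le\frac{2\,|dz|}{B\sqrt r}. \tag{14}$$

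All factors in (5) are bounded by one, and $f^0$ vanishes for $|x|\ge2B\sqrt r$. Thus $f^0$ is $2$-Lipschitz in $x$. In $z$, its first, third and fourth factors contribute local Lipschitz constants of at most $1$, $2$ and $4$. The open sets $\{D<1/4\}$ and $\{D>2\eta\}$ cover the space, so $f^0$ is globally $7$-Lipschitz in $z$. Convolution preserves these bounds and oddness in $x$, and
$$|f/\alpha-f^0|\le9/r. \tag{15}$$

Direct differentiation shows that $w\mapsto ww^\top/\sqrt{1+|w|^2}$ is $3$-Lipschitz. This proves (i), with $L=s+3B+9\alpha$.

Next, $X_R\sim\mathcal N(0,(1+s^2)I_r)$, so $v_R=1+s^2$. The only nonzero rows of $D_RF$ are those of $I_r$ and $-\nabla_xf$. Thus $K_R\le(1+s^2)(1+4\alpha^2)\le K$, which proves (ii).

**The score.** Let
$$\mathcal E=\{\|\Xi\|\le3K\sqrt r,\ |X_R|\le2K\sqrt r\}.$$
By (T1) and (T3) with $u=Kr/2$, we have $\Pr(\mathcal E^c)\le2e^{-Kr/2}$. On $\mathcal E$,
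$$\Big\|M(Z)-\frac{WW^\top}{\sqrt{r(1+|W|^2)}}\Big\|\le\frac{3\eta}{4}. \tag{16}$$

If $D(z)>3\eta$, then $f^0$ vanishes on a neighborhood of the closed ball of radius $1/r$ around $(x,z)$. Suppose instead that $D(z)\le3\eta$, $|x|\le2K\sqrt r$ and $|\langle\mathbf u,x\rangle|>2$. By (14), throughout that ball we have $D<1/4$, $|x|<B\sqrt r$ and $|\langle\mathbf u,x\rangle|>1$. So $f^0$ is locally constant in $x$ there. In either case $\nabla_xf(x,z)=0$. On $\mathcal E$, a nonzero gradient therefore requires the event
$$\mathcal B=\{D(Z)\le3\eta,\ |\langle\mathbf u(Z),X_R\rangle|\le2\}.$$

On $\mathcal E\cap\mathcal B$, (16) gives
$$1-3\eta\le\mathbf u^\top M(Z)\mathbf u\le\frac{\langle\mathbf u,W\rangle^2}{\sqrt{r(1+|W|^2)}}+\eta\le\frac{|\langle\mathbf u,W\rangle|}{\sqrt r}+\eta .$$
It follows that $|\langle\mathbf u,\xi_R\rangle|\ge s(1-4\eta)\sqrt r-2$. Since $\xi_R$ is independent of $Z$,
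$$\Pr(\mathcal E^c\cup\mathcal B)\le2e^{-Kr/2}+2\exp\Big\{-\tfrac12\big(s(1-4\eta)\sqrt r-2\big)^2\Big\}\le e^{-\gamma r} \tag{17}$$
for large $r$. Hence $v_R\mathcal P_{i,R}\le4K\alpha^2e^{-\gamma r}\le e^{-\gamma r}$.

**The loss.** The map $(W,\xi_R)\mapsto(-W,-\xi_R)$ preserves their law, fixes $Z$ and negates $X_R$. Therefore $\mathbb E[f\mid Z]=0$, and $\mathcal L_{i,R}=\operatorname{Var}f=\mathbb Ef^2$.

Since $|W|^2/r\to1$ in probability, (16) shows that $D(Z)\le\eta$ with probability tending to one. Together with (17), this gives
$$|f^0(X_R,Z)|=\min\{1,\sqrt r\,|\mathbf u_1(Z)|\}$$
with probability tending to one.

The law of $M(Z)$ is invariant under orthogonal conjugation. Its top eigenline, which is almost surely unique, is therefore uniformly distributed. Thus
$$\Pr(\sqrt r\,|\mathbf u_1|\ge1)\to\Pr(|\mathcal N(0,1)|\ge1)>0.3 .$$
By (15), $\mathbb Ef^2\ge\alpha^2/4$ for large $r$. This proves (iii) with $\varepsilon_0=\alpha^2/4$. ∎

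### A.6 The Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* In model (3), applying (T4) to $(\xi_1,\xi_2)$ gives
$$\mathcal L_{3,1}=\operatorname{Var}f_3\le2\mathcal P_{3,1}+(2\beta^2+1)\mathcal P_{3,2}.$$
Theorem 2 gives $\mathcal P_{3,1}/\mathcal L_{3,1}\to0$, so $\mathcal P_{3,1}/\mathcal P_{3,2}\to0$. The edge $1\to3$ is therefore deleted for small $\delta$. Also $\mathcal L_{3,2}\le\operatorname{Var}f_3=\mathcal L_{3,1}$.

In model (4), the map from the noises to $(X_R,Z)$ is $(1+s+3B)$-Lipschitz. By (T4),
$$\varepsilon_0\le(1+s+3B)^2\sum_k\mathcal P_{i,k}.$$
There are $r^2+r$ parents, so $\max_k\mathcal P_{i,k}>r^{-3}$ for large $r$. Every $j\in R$ has $\mathcal P_{i,j}\le e^{-\gamma r}$ and is therefore deleted.

The claims about conditional means follow from $\mathbb E[f_3\mid X_2]=0$, $\mathbb E[f\mid Z]=0$ and the tower property. ∎

*Proof of Corollary 2.* (i) The variable $v_j(\partial_jf_i)^2/\sigma_i^2$ lies in $[0,K]$. By Theorem 1, its mean is at least $c\,\varepsilon^K$. Apply (T5).

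(ii) Define $t>0$ by $\varepsilon=\exp(-t^2/(2K)-3t)$. The first model is (3) with $w=1$. By (7) and (8), for small $\varepsilon$ it has
$$\mathcal L_{3,1}\ge\varepsilon,\qquad 0<\mathcal P_{3,1}\le e^{-t^2/2+O(t)} .$$

Fix $\vartheta\in(\sqrt{b/K},1)$ and a nonzero smooth function $g$ supported in $[-1,1]$ with $|g|,|g'|\le1$. The second model adds
$$\tfrac\beta4\,g(x_1)\,g(x_2-\vartheta t)$$
to $f_3$. This term is supported in the square $J=[-1,1]\times[\vartheta t-1,\vartheta t+1]$. For large $t$, the square lies in $\{x_2<t\}$, where the original $f_3$ vanishes. The regularity calculation in Appendix A.3 still gives $K_1=K$. The loss does not decrease, because the conditional variance is unchanged for $X_2\ge t$ and was zero for $X_2<t$.

The density of $(X_1,X_2)$ on $J$ is $\exp(-\vartheta^2t^2/2+O(t))$. So the second model has $\mathcal P_{3,1}\ge\exp(-\vartheta^2t^2/2-O(t))$, and the ratio of the two scores eventually exceeds $A^2$.

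Generate both samples from the same noises. Unless some observation of $(X_1,X_2)$ falls in $J$, the samples coincide, and so do all mechanism values and derivatives at them. The exceptional event has probability at most
$$n\Pr\big((X_1,X_2)\in J\big)\le\exp\Big\{\Big(\frac bK-\vartheta^2\Big)\frac{t^2}2+O(t)\Big\}\longrightarrow0 .$$
No output is within a factor $A$ of both scores. The two success probabilities therefore sum to at most $1+o(1)$, so they cannot both be at least $2/3$. ∎
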